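\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{Hyperbolic Geometry of Losses in a Critically Loaded Two-Dimensional Network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine where data is lost in a large, critically loaded network of finite buffers. The network is an $N\times N$ periodic mesh of identical nodes with symmetric, isotropic, short-range random routing. It is taken in the continuum (Brownian) description that corresponds to exponential service times, and an arbitrary nonempty set of its nodes is permanently overloaded. We prove that, as $N\to\infty$ and the rescaled overloaded set converges, the stationary loss rate away from that set converges to an explicit multiple of the \emph{hyperbolic area} of its complement. The limiting losses are therefore conformally invariant, and a single overloaded node changes them by a finite factor at distances of order $N$. For $k$ well separated overloaded nodes, the total loss rate at such distances is $k$ times a fixed quantum, wherever the nodes are placed.
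\end{abstract}

\maketitle

\section{Introduction}

Random traffic passes through nodes of limited storage in the Internet, in the interconnects of parallel computers and along production lines. Such a network is used most economically when every node is loaded to its capacity. This is also the regime in which fluctuations matter most, since a buffer is then as likely to fill up as to drain.

For a single node the critical regime is well understood. Yurkevich \textit{et al.}~\cite{Yur06} and Stepanenko \textit{et al.}~\cite{Ste08} found the statistics of its losses, the latter by treating the queue as a diffusion between an idle and a lossy boundary. They intended this continuum model as a building block for networks. They left open how losses are organized in space, and whether a local overload can raise them across a large part of a network.

The obstacle is that the traffic entering a buffer is shaped by the idleness and the losses of all the others. Without losses the stationary state can be a product over the nodes~\cite{HW87}. Discarding packets destroys both this product form and reversibility.

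In this paper we find the mean losses in a large \textit{two-dimensional mesh} of such buffers with symmetric random routing, some of whose nodes are permanently overloaded. The answer can be guessed as follows. In suitable units, an isolated buffer with a large idleness rate $i$ loses data at the rate $u\approx ie^{-i}$~\cite{Ste08}. In the mesh, conservation of data makes $u$ proportional to $-\Delta i$. If $i$ is a large constant minus a function $\phi$ of order one, these relations give Liouville's equation $\Delta\phi\propto e^{\phi}$, which describes metrics of constant negative curvature. We will prove that the loss profile is the area density of the complete metric of this kind.

In particular, we will show that one overloaded node acts as a cusp of the metric. Its effect on the limiting profile reaches across the network. On the torus, the Gauss--Bonnet theorem fixes the total distant loss that it causes.

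Brownian descriptions of lossy networks were derived in Ref.~\cite{Bar96}, following Ref.~\cite{Rei84}. Stationary states with finite buffers have mostly been studied numerically~\cite{DH91} or by decoupling approximations~\cite{VTF}. In Ref.~\cite{Ste12} network losses were assembled from single-link laws with prescribed imbalances. Rigorous large-size results exist for lines of nodes without waiting room~\cite{MS11}. Reaction--diffusion equations have been derived for particle systems whose reactions are slowed down by hand~\cite{DFL86}. Here nothing is slowed down: the network adjusts itself until an overflow is a large deviation, with probability roughly $N^{-2}$ per node. Local equilibrium for typical configurations gives no control of such events. We know of no earlier derivation of the loss profile of a network of this kind.

The proof couples the network to a family of loss-free stationary networks, an idea taken from the hydrodynamics of attractive particle systems~\cite{Rez91}. The main work is to make this comparison accurate on the scale of the rare overflows.

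\section{The Model}

The nodes form the torus $\TT_N=(\mathbb Z/N\mathbb Z)^2$. A packet served at $x$ is forwarded to $x+z$ with probability $p(z)$. We assume that $p(z)=p(-z)$, that $p(0)=0$, that the support of $p$ is finite and generates $\mathbb Z^2$, and that $\sum_z p(z)z_az_b=2D\delta_{ab}$. Nearest-neighbor routing has $D=1/4$. Write
\[
(Pv)_x=\sum_z p(z)v_{x+z},\qquad A=1-P .
\]

All nodes have the same service rate and the same buffer size $L$. The nodes of a nonempty set $S_N$ are \textit{overloaded}: external traffic keeps them busy at all times. Every node of $\Lambda=\TT_N\setminus S_N$ is critically loaded as long as its neighbors are busy. Its queue length obeys
\begin{equation}
Q_x(t)=Q_x(0)+X_x(t)+(AI)_x(t)-U_x(t)\in[0,L],\qquad x\in\Lambda .
\label{model}
\end{equation}
The unused service $I_x$ and the lost traffic $U_x$ are continuous, nondecreasing and initially zero. They grow only when $Q_x=0$ and $Q_x=L$, respectively, and $I=0$ on $S_N$. The noise $X$ is a Brownian motion with covariance $\sigma^2A$ per unit time, which is the covariance produced by exponential service times. Each node is thus the buffer of Ref.~\cite{Ste08}, with its idleness subtracted from the input of its neighbors. We take Eq.~(\ref{model}) as the definition of the model.

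The quantities of interest are the loss and idleness rates
\[
u_x=\lim_{t\to\infty}\E U_x(t)/t,\qquad i_x=\lim_{t\to\infty}\E I_x(t)/t .
\]
Let $\TT=(\mathbb R/\mathbb Z)^2$. Each component of an open set $\Omega\subsetneq\TT$ carries a unique complete conformal metric $\lambda_\Omega(z)|dz|$ of curvature $-1$, called the hyperbolic metric.

\begin{theorem}
Suppose that $S_N/N$ converges in the Hausdorff metric to a closed set $S\subset\TT$, and let $\Omega=\TT\setminus S$. Then for every compact $\mathcal K\subset\Omega$,
\begin{equation}
\sum_{x/N\in\mathcal K}\Bigl|u_x-\frac{D\sigma^2}{LN^2}\,\lambda_\Omega^2(x/N)\Bigr|\longrightarrow0 .
\label{main}
\end{equation}
Moreover, there is a constant $H\in(0,1]$, depending only on $p$, such that
\begin{equation}
\frac1{N^2}\sum_{x/N\in\mathcal K}\Bigl|\frac{2L}{\sigma^2}\,i_x-\ln\frac{HN^2\ln N}{D\lambda_\Omega^2(x/N)}\Bigr|\longrightarrow0 .
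\label{idle}
\end{equation}
\end{theorem}

No regularity of $S$ is assumed. It may be one point, a fractal, or the exterior of a planar domain.

By rescaling data and time we set $L=1$ and $\sigma^2=2$. We write $\ell=\ln N$ and $v(B)=\sum_{x\in B}v_x$, take $N$ large, and denote by $c,C$ positive constants independent of $N$. For $V\subsetneq\TT_N$ let $A_V$ be the restriction of $A$ to $V$. The entries of the Green function $A_V^{-1}$ lie in $[0,C\ell]$. For this and other standard random-walk estimates see Ref.~\cite{LL}. For smooth $\psi$,
\begin{equation}
A[\psi(\cdot/N)]=-DN^{-2}\Delta\psi+O(N^{-4}|\nabla^4\psi|),
\label{taylor}
\end{equation}
where the fourth derivatives are maximized over one routing step.

\textit{Comparison of networks.} A \textit{system} on $V$ with continuous input $Y$ is a solution of $Q=Q(0)+Y+A_VI-U$ with the above conditions on $I$ and $U$. Its buffer size is $1$ or $\infty$.

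Consider two systems, and put $Z=Q-Q'$ and $M=I'-I$. Suppose that
\[
dZ=-A\,dM+d\xi^+-d\xi^-
\]
with nondecreasing $\xi^\pm$. Let $Z^\pm$ be the positive and negative parts of $Z$, and $M^\pm$ the positive and negative variations of $M$. We have $dI_x=0$ on $\{Z_x>0\}$ and $dI'_x=0$ on $\{Z_x<0\}$. Hence the time axis splits into sets $\mathcal T_x^\pm\supset\{\pm Z_x>0\}$ that carry $dM_x^\pm$. Define $d\alpha_x=d\xi_x^\mp+(P\,dM^\mp)_x$ on $\mathcal T_x^\pm$. Then
\begin{equation}
dZ^\pm=-A\,dM^\pm+d\xi^\pm-d\alpha,\qquad d\alpha\ge0 .
\label{balance}
\end{equation}
Indeed, $Z_x$ is continuous and of finite variation, so $dZ_x$ does not charge $\{Z_x=0\}$. Both sides of the equation for $Z_x^\pm$ therefore vanish on $\mathcal T_x^\mp$, and the difference of the two equations is the equation for $Z$. We may picture $Z^+$ and $Z^-$ as two fluids that follow the routing and annihilate at the rate $d\alpha$.

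The next lemma is a finite-buffer form of a known comparison principle~\cite{KW96}.

\begin{lemma}\label{comp}
Suppose that $Y'-Y$ is nondecreasing and that the primed buffers are at least as large. Then $Z^+(t)+A_VM^+(t)\le Z^+(0)$. If also $Q(0)\le Q'(0)$, then $Q\le Q'$ and $dI\ge dI'$, and for equal buffers $dU\le dU'$.
\end{lemma}
\begin{pf}
Take $\xi^+=U'$ and $\xi^-=U+Y'-Y$. When the primed buffer at $x$ is full, $Z_x\le0$ and $dM_x^+=0$, so these times may be placed in $\mathcal T_x^-$. Then $d\alpha\ge dU'$, which gives the first claim. If $Z^+(0)=0$, multiplying by $A_V^{-1}$ gives $Z^+=M^+=0$. For equal buffers, $dU_x$ is then carried by the times when both are full. At those times $dZ_x=dM_x=0$, so $dU'_x-dU_x=d(Y'-Y)_x-(P\,dM)_x\ge0$.
\end{pf}

The lemma gives uniqueness and continuity in the initial state. For existence, put $I^0=0$ and let $I_x^{n+1}$ be the unused service of a single buffer with input $Y_x-(PI^n)_x$. The one-node case of the lemma gives $0\le I^{n+1}-I^n\le P(I^n-I^{n-1})$ on $V$. The iteration therefore converges to a solution, with $I\le A_V^{-1}I^1$.

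The network (\ref{model}) is thus a Feller process on a compact space, and it has a stationary law. By Lemma~\ref{comp}, the rates do not depend on the initial state. They satisfy
\begin{equation}
u=Ai\quad\text{on }\Lambda,
\label{cons}
\end{equation}
and enlarging $S_N$ lowers $i$ and raises $u$ at the remaining nodes.

\textit{Reference networks.} A \textit{profile} on $V$ is a function $j:\TT_N\to[0,3\ell]$ such that $j\ge\sqrt\ell$ and $\kappa\equiv Aj\ge0$ on $V$. Its \textit{reference network} is the infinite-buffer system
\begin{equation}
R_x(t)=R_x(0)+X_x(t)+(AJ)_x(t)-\kappa_xt,\qquad x\in V,
\label{ref}
\end{equation}
where $J_y(t)=j_yt$ for $y\notin V$. The drain $\kappa$ plays the part of the losses.

This is a reflected Brownian motion in an orthant~\cite{HR81}, with drift $-A_Vj$, covariance $2A_V$ and reflection matrix $A_V$. Since the reflection is conormal, the following facts hold~\cite{HW87,FOT}. In the stationary state the $R_x$ are independent and exponential with rates $j_x$, and $\E J_x(t)=j_xt$. The process is reversible, with Dirichlet form
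\[
\mathcal E(F)=\E\langle\nabla F,A_V\nabla F\rangle .
\]
Reference networks will always be stationary.

\section{Statistics of overflows}

In this section we study the occasions on which a reference queue exceeds the level $1$.

Call an event \textit{negligible} if its probability is $O(N^{-n})$ for every $n$. Over times at most $N$, every moment of the variables used below is bounded by a power of $N$, by the bound $I\le A_V^{-1}I^1$ and Eq.~(\ref{balance}). Negligible events therefore contribute $O(N^{-n})$ to our expectations, and we omit these contributions.

Divide time into \textit{slots} of length $\ell^{-6}$, and put $\tau=\ell^4$. Nodes $x,y$ are adjacent if $p(x-y)>0$.

\begin{lemma}\label{typ}
Outside a negligible event the following hold up to time $N$.

(i) $R_x\le\ell$, and $|R_x(t)-R_x(s)|\le\ell\sqrt\delta$ for $|t-s|\le\delta$, where $\delta=\ell^{-6}$ or $\delta=1/N$.

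(ii) Each $R_x$ and each $Q_x$ vanishes somewhere in every interval of length $\tau$.

(iii) The nodes at which $R$ vanishes during a given slot form clusters of at most $\ell$ nodes, and $J_x(t)\le C\ell^8t$ for $t\ge1$.
\end{lemma}
\begin{pf}
While $R_x>0$, its increments are at most those of $X_x$. This bounds upward increments by the oscillation of $X_x$, and reversibility gives the same bound in law for downward ones. Gaussian tails, and the exponential law at the starts of the slots, give (i). A queue bounded by $\ell$ empties whenever $X_x$ falls by more than $\ell$. The probability of no such fall in time $\tau/2$ is at most $e^{-c\ell^2}$, which gives (ii).

A node that empties during a slot starts it below $\ell^{-2}$. These initial events are independent and have probability at most $3/\ell$. The probability that a given node lies in a cluster of more than $\ell$ such nodes is at most $(C/\ell)^\ell$. On a cluster $\Gamma$, Eq.~(\ref{ref}) bounds the increment of $A_\Gamma J$ over the slot by $C$. Since $A_\Gamma^{-1}1\le C\ell^2$, (iii) follows.
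\end{pf}

\begin{lemma}[finite speed]\label{speed}
Suppose that $Y\ge0$ satisfies $dY\le-A\,dG+d\xi$ on $\Gamma\subset V$. Here $G$ and $\xi$ are nondecreasing and start at zero, and for $x\in\Gamma$ the function $G_x$ grows only when $R_x=0$. Let $1\le T\le N$, and let $B\subset\Gamma$ be at distance at least $\ell^8T$ from the complement of $\Gamma$. Then, outside a negligible event,
\[
Y(B,t)\le Y(\Gamma,0)+\xi(\Gamma,t),\qquad t\le T .
\]
Nodes outside $V$ with $G\equiv0$ may be ignored in measuring the distance.
\end{lemma}
\begin{pf}
Start from $B$ and go backwards through the slots. At each slot, add all clusters of Lemma~\ref{typ}(iii) that meet the current set or are adjacent to it. During that slot no outside node sends anything into the enlarged set, so its content grows only through $\xi$. The total enlargement is at most $C\ell^7T$.
\end{pf}

The \textit{local copy} $\hat R$ of $R$ in a box $\Gamma$ is the infinite-buffer system on $\Gamma\cap V$ with initial state $R(0)$ and input $X-\kappa t$. Lemma~\ref{comp} gives $\hat R\ge R$ and $d\hat J\le dJ$. Apply Lemma~\ref{speed} with $Y=\hat R-R$ and $G=J-\hat J$. Outside a negligible event, we obtain $\hat R=R$ up to time $T$ at distance at least $\ell^8T$ from the boundary.

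We next count crossings. Let $\nu(a,b)$ be the mean number of upcrossings of $[a,b]$ by $R_x$ per unit time. Let $\nu_n$ be the same quantity at the center of $V=[-n,n]^2\subset\mathbb Z^2$, for the network (\ref{ref}) with $j\equiv1$.

\begin{lemma}\label{cap}
We have $\nu(a,a+b)=e^{-j_xa}\nu(0,b)$ and $\nu(0,b)\le j_x^2/(e^{j_xb}-1)$. As $b\to\infty$, the function $H(b)=\limsup_{n\to\infty}e^b\nu_n(0,b)$ decreases to a limit $H\in(0,1]$.
\end{lemma}
\begin{pf}
We use the identity between transition frequency and capacity~\cite{EV06}:
\begin{equation}
\nu(a,b)=\min\{\mathcal E(F):\ F=0\text{ for }R_x\le a,\ F=1\text{ for }R_x\ge b\}.
\label{dir}
\end{equation}
To see it, recall that the minimizer $F$ is the probability of reaching the upper set first~\cite{FOT}. Let $\eta$ indicate that the last of the two sets visited before time $0$ was the upper one. Let $\eta_t$ indicate that the first visited after time $t$ is the upper one. Reversibility and the Markov property give $\mathcal E(F)=\lim_{t\to0}t^{-1}\E[\eta(\eta_0-\eta_t)]$. The process $\eta_t$ jumps down at the start of each downcrossing and up at the start of each upcrossing. A symmetric diffusion that hits a set almost surely hits it again immediately. Hence, just before these jumps, the last set visited is the upper and the lower one, respectively, and the limit is $\nu(a,b)$.

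Translating $R_x$ by $a$ in Eq.~(\ref{dir}) gives the first claim. Minimizing over functions of $R_x$ alone gives the second. Since $\nu(0,a+b)\le\nu(a,a+b)$, the function $H(b)$ is nonincreasing, and $H\le1$.

For positivity, label the center $0$ and three adjacent nodes $1,2,3$. Then $\mathcal E(F)\ge c\sum_{k=1}^3\E(\partial_0F-\partial_kF)^2$. Use the coordinates $s=R_0$, $m=R_0+\dots+R_3$ and the proportions $R_k/(m-s)$. The density of $(s,m)$ is $\frac12e^{-m}(m-s)^2$, and $\partial_s$ is a convex combination of the $\partial_0-\partial_k$. For $m\ge b+1$ the Cauchy--Schwarz inequality gives
\[
\int_0^b(m-s)^2(\partial_sF)^2ds\ge\Bigl[\int_0^b(m-s)^{-2}ds\Bigr]^{-1}\ge1 .
\]
Hence $\nu_n(0,b)\ge ce^{-b}$.
\end{pf}

Given a time window, let $n(a)$ be the largest number of instants in it at which $R_x\ge a+1$ and which are separated by instants at which $R_x\le a$. Define the \textit{overflow}
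\[
W_x=\int_0^\infty n(a)\,da ,
\]
a form of truncated variation~\cite{Loc17}. It is monotone and subadditive in the window. By Lemma~\ref{typ}(i), outside a negligible event,
\begin{equation}
W_x\le\ell\sum_t\mathbf 1\{R_x(t)\ge1-\ell^{-2}\},
\label{slots}
\end{equation}
where $t$ runs over the starts of the slots that meet the window. Each indicator has mean at most $2e^{-j_x}$.

For the window $[0,T]$, the number $n(a)$ exceeds the number of upcrossings completed there by the two-sided stationary path by $0$ or $1$. The excess occurs only if $R_x$ reaches $[a+1,\infty)$ before $[0,a]$. Lemma~\ref{cap} therefore gives
\begin{equation}
\E W_x=T\nu(0,1)/j_x+O(\ell^7\tau e^{-j_x}),\qquad \tau\le T\le N .
\label{meanW}
\end{equation}
At fixed $N$ the excess is at most $\max_{[0,T]}R_x$, whose mean is $O(\sqrt T)$. So we also have $\E W_x/T\to\nu(0,1)/j_x$ as $T\to\infty$.

Fix constants $C_0$ and $c_0>0$. Call a profile \textit{regular} on a subset of $V$ if, on that subset,
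\begin{equation}
|j-2\ell|\le C_0\ln\ell,\qquad \kappa\le\ell^{C_0}N^{-2},\qquad |j_x-j_y|\le N^{-c_0}\ \text{ for }|x-y|=1 .
\label{reg}
\end{equation}
We use the scales
\[
K=\lceil\ell^q\rceil,\qquad T=K^{10},\qquad r=K^{12},
\]
where $q\ge8$ is a constant to be chosen later. \textit{The exponent in a factor $\ell^C$ never depends on $q$.}

Let $B$ be a box of side $r$, and let $nB$ be the concentric box of side $nr$. Fix a cutoff $\chi$ with values in $[0,1]$, supported in the middle half of $B$, such that $\sum\chi\ge cr^2$ and $|A\chi|\le C/r$. For the window $[0,T]$ put
\[
\bar W=\sum_x\chi_xW_x,\qquad f_x=Hj_xe^{-j_x}.
\]
Let $\mathcal F_0$ be the past, up to time $0$, of all the networks driven by $X$.

\begin{lemma}\label{over}
Suppose that $j$ is regular on $20B$. Then the following hold uniformly.

(a) $\E W_x=(1+o(1))Tf_x$ for $x\in B$.

(b) There is an event $\mathcal D$ with $\E[\bar W;\mathcal D]\le N^{-2}$, outside which at most one $x\in B$ has $W_x>0$. For that node, $W_x=\max_{[0,T]}R_x-1\le1/4$.

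(c) $\E\bigl|\E[\bar W|\mathcal F_0]-\E\bar W\bigr|\le\ell^CK^{-1}Tr^2N^{-2}$.
\end{lemma}

Part (b) says that overflows are isolated. Part (c) says that the past gives almost no information about their expected total.

\begin{pf}
(a) Compare $R$ with the reference network of constant profile $j_x$ on $x+[-n,n]^2\subset\mathbb Z^2$, where $n\ge N$. Near $x$, Lemmas~\ref{typ} and~\ref{speed} and Eq.~(\ref{meanW}) hold for this network uniformly in $n$. So do the moment bounds for $W_x$, which is controlled by $R_x(0)$ and $X_x$.

In both networks we may compute $W_x$ from the local copy in a box of side $r$ centered at $x$. It is then the same functional of the initial state and the input in that box. By Eq.~(\ref{reg}), the two initial densities have ratio $1+o(1)$ where all $R_y\le\ell$. The drift $\kappa$ has squared Cameron--Martin norm at most $N^{-3}$. The two laws thus have density ratio $1+o(1)$ outside an event negligible for both. By Brownian scaling, the homogeneous network has $\nu(0,1)=j_x^2\nu_n(0,j_x)$. Letting $n\to\infty$ in Eq.~(\ref{meanW}) and using $H(j_x)\to H$ proves (a).

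(b) Let $\mathcal D$ be the event that, in $B\times[0,T]$, some queue reaches $5/4$, or two different queues reach $1$, or one queue reaches $1$, falls to $1/4$ and reaches $1$ again. Outside $\mathcal D$ the stated description holds. The first case has probability $N^{-5/2+o(1)}$. By Lemma~\ref{typ}(i), the other two require a node $x$ and slot starts $t_1\le t_2\le t_3$ with $R_x(t_1)\ge1-\ell^{-2}$ and
\begin{equation}
R_y(t_2)\ge\tfrac23\ \text{ for some }y\in B\setminus\{x\},\qquad\text{or}\qquad R_x(t_2)\le\tfrac13,\quad R_x(t_3)\ge\tfrac23 .
\label{second}
\end{equation}

Let $\Gamma$ be the box of side $9r$ centered at $x$. Let $j'_y$ be $\ell$ times the probability that the routing walk from $y$ leaves $\Gamma$ before hitting $x$. On $\Gamma\setminus\{x\}$ this function is harmonic, and $j\ge j'\ge c\ell/\ln r\ge\sqrt\ell$. Start its reference network $R'$ on $\Gamma\setminus\{x\}$ at time $t_1$ from the state $(j_y/j'_y)R_y(t_1)$. Then $R'$ is stationary and independent of $R_x(t_1)$. Its local copy in $\Gamma$ dominates $R$, by Lemma~\ref{comp}. Hence, outside a negligible event, $R_y\le R'_y$ for all $y\ne x$ in the box of side $3r$ about $x$. For each $y$, the first alternative in Eq.~(\ref{second}) therefore occurs together with the event at $t_1$ with probability at most $2e^{-j_x}e^{-2\sqrt\ell/3}$.

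For the second alternative, let $R''$ be the reference network with constant profile $\sqrt\ell$ on the box of side $3r$. Start it at $t_2$ from $(j'_y/\sqrt\ell)R'_y(t_2)$ for $y\ne x$, and from a new independent exponential variable at $x$. This network is also stationary and independent of $R_x(t_1)$. The new variable exceeds $1/3$ with probability $e^{-\sqrt\ell/3}$. If it does, and the second alternative holds, the same domination forces $R''_x(t_3)\ge2/3$. The joint probability of the second alternative and the event at $t_1$ is thus at most $2e^{-j_x}e^{-2\sqrt\ell/3}e^{\sqrt\ell/3}$.

The number of choices of nodes and slots is at most a power of $\ell$. So is $\bar W$, by Eq.~(\ref{slots}). This proves (b).

(c) We use the coupling behind Wang's Harnack inequality~\cite{ATW06}. Let $\|v\|^2=\langle v,A_V^{-1}v\rangle$, and let $\Pi_t$ be the semigroup of $R$. Start two copies at $v+be_x$ and $v$, where $0\le b\le1$ and $e_x$ is a coordinate vector. Their distance $d$ satisfies $d^2\le C\ell$. Under common noise, reflection does not increase this distance, because $\langle R-R',dJ-dJ'\rangle\le0$.

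Give the second copy an additional drift of norm $d/t$ towards the first until they meet, which happens by time $t$. Girsanov's theorem and the Cauchy--Schwarz inequality give, for $F\ge0$,
\[
\Pi_tF(v+be_x)\le e^{d^2/4t}\,[\Pi_tF^2(v)]^{1/2}.
\]
Conditioning the stationary law on $R_x\ge b$ simply shifts it by $be_x$. Averaging over $v$ and using reversibility, we obtain
\[
\|\Pi_t\mathbf 1\{R_x\ge b\}\|_{L^2}\le2e^{-j_xb},\qquad t\ge\tau/2 .
\]

Now replace the window by $[\tau,T]$. By Eq.~(\ref{slots}), this changes $\bar W$ by at most $\ell^Cr^2N^{-2}$ in $L^1$. For the new window, $\E[W_x|\mathcal F_0]$ has $L^2$ norm at most $\ell^CTN^{-2}$. After passing to local copies, it depends only on $R(0)$ within distance $CK^{11}$ of $x$. The coordinates of $R(0)$ are independent, so the variance of the weighted sum is at most $Cr^2K^{22}(\ell^CTN^{-2})^2$. Since $K^{11}=r/K$, (c) follows.
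\end{pf}

\section{Statistics of losses}

We now compare the lossy network with reference networks on $V\subset\Lambda$ driven by the same noise. We will use finitely many profiles that differ by constants. Start their networks from ordered stationary states and take a limit point of the time-averaged joint laws. This gives a jointly stationary process in which, by Lemma~\ref{comp}, a larger profile has smaller $R$ and larger $dJ$.

Put $Z=Q-R$ and $M=J-I$. Equation~(\ref{balance}) holds on $V$ with $\xi^+=\kappa t$ and $\xi^-=U$. The net amounts of the two fluids produced are
\[
\beta^+=\kappa t-\alpha,\qquad\beta^-=U-\alpha .
\]
Let $m^\pm$ and $\rho$ be the mean rates of $M^\pm$ and $\alpha$. By stationarity,
\begin{equation}
\E\beta^\pm(t)=t\,Am^\pm\ \text{ on }V,\qquad m^+-m^-=j-i,\qquad 0\le m^+\le j,\qquad 0\le m^-\le i .
\label{rates}
\end{equation}
An upper bound on $Am^+$ will lead to a lower bound on $i$, and one on $Am^-$ to an upper bound on $i$.

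First we give an estimate valid for every profile. Its right-hand side is the single-node loss rate of Ref.~\cite{Ste08}.

\begin{lemma}\label{crude}
For $x\in V$ and any window $[0,t]$ we have $\beta_x^-(t)\le W_x$. Hence $(Am^-)_x\le j_x/(e^{j_x}-1)$.
\end{lemma}
\begin{pf}
On $\{Z_x>0\}$ we have $d\alpha_x\ge dU_x$, so $\beta_x^-$ can grow only when $Q_x=1\le R_x$. Consider a busy period of $Q_x$ that contains such instants. Let $s$ be its start and $s'$ the last such instant in it. In between, $dM_x^-=0$, so $d\beta_x^-\le dZ_x^-$. The period therefore contributes at most $R_x(s')-1-R_x(s)$, with $R_x(s)$ replaced by $0$ if the period is in progress at time $0$. This is at most the measure of the set of levels $a$ with $R_x(s)\le a\le R_x(s')-1$. Summing over the periods gives at most $W_x$. Finally, let $t\to\infty$ and use Lemma~\ref{cap}.
\end{pf}

Next we show that the two fluids cannot coexist without annihilating.

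\begin{lemma}\label{quad}
Let $\Gamma$ be a box of side $n$, where $K\le n\le3r$ and $3\Gamma\subset V$. Then
\begin{align}
\E\int_0^1\bigl[Z^-(\Gamma)\,dM^+(\Gamma)+Z^+(\Gamma)\,dM^-(\Gamma)\bigr]&\le Cn^4\ell\,\rho(3\Gamma),\label{q1}\\
\E\bigl[Z^+(\Gamma)Z^-(\Gamma)\bigr]&\le Cn^4\ell\tau\,\rho(3\Gamma).\label{q2}
\end{align}
\end{lemma}
\begin{pf}
Let $g=(A_{3\Gamma}+n^{-2})^{-1}$, extended by zero. Then $\sum_yg_{xy}\le n^2$, and the lower bound for the killed walk gives $g\ge c$ on $\Gamma\times\Gamma$. In either variable, $-Ag\ge n^{-2}g-\delta_{xy}$ everywhere. Put $F=\sum g_{xy}Z_x^+Z_y^-$. Since $Z_x^\mp dM_x^\pm=0$, Eq.~(\ref{balance}) gives
\[
dF\ge n^{-2}\sum_{x,y}g_{xy}\bigl(Z_y^-dM_x^++Z_x^+dM_y^-\bigr)-\sum_{x,y}g_{xy}\bigl(Z_y^-d\alpha_x+Z_x^+d\alpha_y\bigr).
\]
Stationarity and $|Z|\le\ell$ give Eq.~(\ref{q1}). The product $Z_x^+Z_y^-$ vanishes at some time before $\tau$, namely when $Q_x=0$. Its initial value is therefore at most
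\[
\int_0^\tau\bigl[Z_y^-(dM_x^++d\alpha_x)+Z_x^+(dM_y^-+d\alpha_y)\bigr].
\]
Summing over $x,y\in\Gamma$ gives Eq.~(\ref{q2}).
\end{pf}

The central estimate says that $f$ acts as the true loss rate in the comparison. Its error must be much smaller than $1/\ell$, because the Green function can be of order $\ell$.

\begin{proposition}\label{prop}
Fix $C_0$, $c_0$ and $\epsilon>0$. Let $j$ and $j+1$ be profiles on $V\subset\Lambda$. Let $w:\TT_N\to[0,1]$ change by at most $N^{-c_0}$ between nearest neighbors. Suppose that the $N\ell^{-C_0}$-neighborhood $V^*$ of the support of $w$ lies in $V$, and that $j$ is regular on it. For large $N$ there is $s\in[0,1/\ell]$ such that the rates $m^\pm$ for the profile $j+s$ satisfy the following.

(a) If $\kappa\le(1-\epsilon)f$ on $V^*$, then $\sum w\,(Am^++\ell^{-9}fm^+)\le\ell^{-2}$.

(b) If $\kappa\ge(1+\epsilon)f$ on $V^*$, then $\sum w\,Am^-\le\ell^{-2}$.
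\end{proposition}
\begin{pf}
Use the profiles $j+k/(K\ell)$ with $0\le k\le K$, and their networks $R^{(0)}\ge\dots\ge R^{(K)}$. They have the same $\kappa$, and the same $f$ up to a factor $1+o(1)$. Quantities without a superscript refer to the level $k$.

\textit{Step 1: total annihilation.} Take a cutoff $\zeta$ supported in $V^*$, equal to $1$ within $N\ell^{-C_0}/3$ of the support of $w$, with $|A\zeta|\le\ell^CN^{-2}$. By Eq.~(\ref{rates}), at every level,
\begin{equation}
\sum\zeta\rho=\sum\zeta\kappa-\sum m^+A\zeta\le\ell^C .
\label{apriori}
\end{equation}
Center $B$ and $\chi$ at a node $z$ of the support of $w$. Call a nonnegative quantity \textit{small} if its sum over $z$, averaged over $1\le k\le K-1$, is $O(\ell^CK^{-1}Tr^2)$. Write $\lesssim$ for an inequality that holds up to a small term. The bounds in Lemma~\ref{over}(b,c) are small. So is $\PP[\alpha(3B,T)>K]$, by Eq.~(\ref{apriori}) and Markov's inequality.

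\textit{Step 2: initial ordering.} Define the following events in $\mathcal F_0$:
\[
\mathcal A^-=\{Z^{(k+1)+}(3B,0)\le1\},\qquad
\mathcal A^+=\{Z^{(k-1)-}(3B,0)\le1\}\setminus\mathcal A^- .
\]
On $\mathcal A^-$ the lossy network lies essentially below the next emptier reference. On $\mathcal A^+$ it lies essentially above the next fuller one. Let $\mathcal A^0$ be the remaining event.

Suppose that no level has both $Z^+(3B,0)>1$ and $Z^-(3B,0)>1$. Since $Z^{(k)+}$ increases with $k$, the event $\mathcal A^0$ then occurs for at most two levels. By Eq.~(\ref{q2}), the supposition fails with probability at most $Cr^4\ell\tau\sum_k\rho^{(k)}(9B)$. It follows that $\ell^CTr^2N^{-2}\,\PP(\mathcal A^0)$ is small.

\textit{Step 3: the ordering persists.} Divide $B$ into cells $\Gamma$ of side $K^2$. The mean of $R^{(k)}(\Gamma)-R^{(k+1)}(\Gamma)$ is at least $K^3/(9\ell^3)$. By Bernstein's inequality, a deviation of either sum by $K^2$ is negligible. Use a time grid of mesh $1/N$ and Lemma~\ref{typ}(i). Outside a negligible event we obtain, for all cells and consecutive levels,
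\begin{equation}
R^{(k)}(\Gamma,t)-R^{(k+1)}(\Gamma,t)\ge K+2,\qquad t\le T .
\label{gap}
\end{equation}
Let $\mathcal C^\pm$ be the event that $Z^\pm(\Gamma,t)\ge1$ for every cell and all $t\le T$.

On $\mathcal A^-$, Lemma~\ref{speed} applied to $Z^{(k+1)+}$ gives $Z^{(k+1)+}(B,t)\le1+T\kappa(3B)\le2$. By Eq.~(\ref{gap}), $\mathcal C^-$ holds.

On $\mathcal A^+$, take $Y=Z^{(k-1)-}-Z^-\ge0$ and $G=M^{(k-1)-}-M^-$. Then $dY\le-A\,dG+d\alpha$. Since $dM^-=(dI-dJ)^+$ and $dJ^{(k-1)}\le dJ$, we have $0\le dG\le dJ$. Lemma~\ref{speed} gives $Y(B,t)\le1+\alpha(3B,T)$. Also $Z^+\ge R^{(k-1)}-R-Y$. Hence $\mathcal C^+$ holds unless $\alpha(3B,T)>K$.

\textit{Step 4: the minority fluid is absorbed.} Put
\[
\bar\beta^\pm=\sum\chi\beta^\pm(T),\qquad\bar\kappa=T\sum\chi\kappa,\qquad\bar f=T\sum\chi f .
\]
Equation~(\ref{balance}) gives
\begin{equation}
\bar\beta^\pm\le\omega^\pm\equiv Z^\pm(B,T)+Cr^{-1}M^\pm(B,T).
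\label{omega}
\end{equation}
Applying Lemma~\ref{quad} to each cell, we find
\[
\E[\omega^\pm;\mathcal C^\mp]\le CK^8\ell\,(\tau+T/r)\,\rho(3B).
\]
This is small because $T=K^{10}$.

\textit{Step 5: case (a).} We always have $\bar\beta^+\le\bar\kappa$. On $\mathcal A^-$ we use Eq.~(\ref{omega}). On $\mathcal A^+\setminus\mathcal D$, suppose that the node $x$ overflows. Since $Q_x\le1$, we have $Z_x^-\ge W_x$ at the time when $R_x$ is largest. Integrate Eq.~(\ref{balance}) for $Z^-$ against $\chi$ from that time to $T$. This gives $\sum\chi\alpha(T)\ge\bar W-\omega^-$, which is trivially true if there is no overflow. Thus
\[
\bar\beta^+\le\bar\kappa-\bar W+\omega^- .
\]
If $\alpha(3B,T)>K$ we replace $\omega^-$ by $1$, which is allowed since $\bar W\le1$ outside $\mathcal D$. On $\mathcal D$ we replace it by $\bar W$. Steps 1--4 and Lemma~\ref{over} now give
\[
\E\bar\beta^+\lesssim\E[\bar\kappa-\bar W;\mathcal A^+]\lesssim(\bar\kappa-\E\bar W)\,\PP(\mathcal A^+)\le-\tfrac12\epsilon\bar f\,\PP(\mathcal A^+).
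\]
Next, use Eq.~(\ref{q1}) on $\mathcal A^-$, and $M_x^+(T)\le J_x(T)\le C\ell^8T$ elsewhere. This yields
\[
\ell^{-9}T\sum\chi fm^+\lesssim C\ell^{-1}\bar f\,\PP(\mathcal A^+).
\]
Adding the two bounds gives $T\sum\chi(Am^++\ell^{-9}fm^+)\lesssim0$.

\textit{Step 6: case (b).} We always have $\bar\beta^-\le\bar W$, by Lemma~\ref{crude}. On $\mathcal A^+$ with $\alpha(3B,T)\le K$ we use Eq.~(\ref{omega}). The contributions of the rest of $\mathcal A^+$ and of $\mathcal A^0$ are small, by Lemma~\ref{over} and Steps 1 and 2.

On $\mathcal A^-$, if no buffer of $B$ fills during $[0,T]$, then $\bar\beta^-=\bar\beta^+-\bar\kappa\le\omega^+-\bar\kappa$. If the buffer at $x$ fills, then $R_x$ or $Z_x^+$ reaches $1/2$. The first possibility has probability $N^{-1+o(1)}$. The second forces $M_x^+(T)+\alpha_x(T)+Z_x^+(T)\ge1/2$. By Lemma~\ref{quad}, the probability that this occurs together with $\mathcal C^-$ is at most $N^{o(1)}\rho(3B)$. Multiplied by $\bar\kappa$, both probabilities are small. Therefore
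\[
T\sum\chi Am^-=\E\bar\beta^-\lesssim\E[\bar W-\bar\kappa;\mathcal A^-]\lesssim(\E\bar W-\bar\kappa)\,\PP(\mathcal A^-)\le0 .
\]

\textit{Step 7: summation.} Multiply by $w_z/(T\sum\chi)$ and sum over $z$. For some $k$ we obtain the required inequality with right-hand side $\ell^C/K$, and with $w$ replaced by its local average. That average differs from $w$ by at most $CrN^{-c_0}$. By Eq.~(\ref{apriori}) and Lemma~\ref{crude}, the sums of $|Am^\pm|$ and $fm^+$ over the nodes involved are at most $\ell^C$. Choosing $q$ large completes the proof.
\end{pf}

We can now prove the theorem. Put
\[
a_N=2\ell+\ln(2H\ell),\qquad\phi_\Omega=\ln(2D\lambda_\Omega^2),\qquad\text{so that}\qquad D\Delta\phi_\Omega=e^{\phi_\Omega}.
\]
If $j=a_N-\phi$ with $|\phi|\le C\ln\ell$, then $f=(1+o(1))N^{-2}e^\phi$. Equation~(\ref{idle}) states that $a_N-i\to\phi_\Omega$ locally in $L^1$.

We use the following classical facts~\cite{Ahl}. The density $\lambda_\Omega$ decreases as $\Omega$ grows, and it converges locally uniformly along exhaustions of $\Omega$. It is comparable to the inverse distance near a smooth boundary, and to $1/(|z|\ln|z|^{-1})$ near a puncture at $0$.

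\textit{Lower bound on the idleness.} Choose a smooth open set $O$ with $\mathcal K\subset O$ and $\bar O\subset\Omega$. Let $-D\Delta h=1$ in $O$, with $h=0$ outside $O$. Then $h$ is comparable to the distance to $\partial O$, and $e^{\phi_O}$ is comparable to $h^{-2}$. By interior elliptic estimates, the derivatives of $\phi_O$ are bounded by powers of $1/h$.

For $0<\gamma<1$ we have $0\le D\Delta h^{-\gamma}\le C\gamma h^{-\gamma-2}$. Hence, for small $\gamma$ and every $\epsilon>0$, the function $\phi=\phi_O+\epsilon h^{-\gamma}$ satisfies
\[
c\le D\Delta\phi\le e^{\phi_O}\bigl(1+\tfrac12\epsilon h^{-\gamma}\bigr)\le(1-2\epsilon')e^\phi
\]
with some $\epsilon'>0$. Define $\delta$ by $\epsilon(3\delta)^{-\gamma}=20\ln\ell$. Take $V=\{x:h(x/N)>\delta\}$. Put $j=a_N-\phi(\cdot/N)$ on $V$ and at the nodes adjacent to it, and $j=0$ elsewhere. By Eq.~(\ref{taylor}), $j$ is a regular profile with $\kappa\le(1-\epsilon')f$.

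Let $\vartheta$ be a convex $C^4$ function that vanishes on $[0,2]$, equals $(y-2)^6$ just above $2$, and has slope $1$ on $[3,\infty)$. Then $\vartheta''\le C\sqrt\vartheta$. Take $w=c\,\delta\,\vartheta(h/\delta)$. Where $h\ge3\delta$ we have $-D\Delta w=c$. Where $2\delta<h<3\delta$,
\[
-D\Delta w\ge-C\delta^{-3/2}\sqrt w\ge-\ell^{-2}-C\ell^2\delta^{-3}w,\qquad N^2\ell^{-9}f\ge\ell^{10}.
\]
Since $1/\delta$ is a multiple of a power of $\ln\ell$, it follows that everywhere
\[
N^2(Aw+\ell^{-9}fw)\ge c\,\mathbf 1\{h\ge3\delta\}-2\ell^{-2}.
\]
Proposition~\ref{prop}(a), the symmetry of $A$ and $m^+\le3\ell$ give $N^{-2}\sum_{h\ge3\delta}m^+\to0$. By Eq.~(\ref{rates}), $(a_N-i-\phi)^+\le m^+$ on $V$. Letting $\epsilon\to0$ and then $O\uparrow\Omega$, we obtain
\begin{equation}
N^{-2}\sum_{x/N\in\mathcal K}(a_N-i-\phi_\Omega)^+\to0 .
\label{upper}
\end{equation}

\textit{Upper bound on the idleness.} Choose a finite nonempty set $S'=\{z_k\}\subset S$, and nodes $x_k\in S_N$ with $x_k/N\to z_k$. Reducing the overloaded set raises $i$, so it is enough to bound $i$ when only the $x_k$ are overloaded. Take $V=\Lambda=\TT_N\setminus\{x_k\}$ and $\Omega'=\TT\setminus S'$.

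Fix $\theta\in(1/2,1)$. The existence theorem for hyperbolic metrics with conical points~\cite{Tro91} applies on the torus. It gives a solution $\phi_\theta$ of $D\Delta\phi_\theta=e^{\phi_\theta}$ in $\Omega'$ such that $\psi_k=\phi_\theta+2\theta\ln|z-z_k|$ is continuous at $z_k$. For large $C$, independent of $\theta$,
\begin{equation}
\phi_\theta\ge\theta\phi_{\Omega'}-C(1-\theta).
\label{cone}
\end{equation}
Indeed, $\phi_{\Omega'}$ is bounded below, so the right-hand side $v$ satisfies $D\Delta v\ge e^v$. Also $v-\phi_\theta\to-\infty$ at the punctures, so the maximum principle applies.

We have $D\Delta\psi_k=|z-z_k|^{-2\theta}e^{\psi_k}$, and the right-hand side is integrable to some power greater than $1$. Hence $\psi_k$ is H\"older continuous with some exponent $\gamma\in(0,2-2\theta)$. Interior estimates on annuli then give $|\nabla^4\psi_k|\le C|z-z_k|^{\gamma-4}$.

Let $\Phi_N$ be diffeomorphisms of $\TT$, tending smoothly to the identity, which in a fixed neighborhood of each $z_k$ are translations taking $x_k/N$ to $z_k$. Put $\phi=\phi_\theta\circ\Phi_N$, and on $\Lambda$ prescribe
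\[
\kappa=N^{-2}D\Delta\phi=(1+o(1))N^{-2}e^\phi\ge cN^{-2}.
\]
To construct a profile with this drain, start from $a_N+\epsilon-\phi(x/N)$. Near $x_k$ this contains the term $2\theta\ln|x-x_k|$. The potential kernel of the routing walk, suitably normalized, is a function $\mathfrak a$ on $\mathbb Z^2$ with $A\mathfrak a=0$ off the origin and $\mathfrak a(y)=\ln|y|+O(|y|^{-2})$ (Ref.~\cite{LL}, Theorem 4.4.4). Replace the logarithm by $\mathfrak a(x-x_k)$, interpolating with a smooth cutoff at a distance of order $N$. Call the result $j^0$.

Near $x_k$, Eq.~(\ref{taylor}) gives $|Aj^0-\kappa|\le CN^{-\gamma}|x-x_k|^{\gamma-4}$; at bounded distances from $x_k$ this follows from H\"older continuity instead. Elsewhere the difference is $O(N^{-3})$. Its sum over $\Lambda$ is thus $O(N^{-\gamma})$, and
\[
j=j^0+A_\Lambda^{-1}(\kappa-Aj^0)=j^0+O(\ell N^{-\gamma})
\]
satisfies $Aj=\kappa$ on $\Lambda$. It lies between $2(1-\theta)\ell-C$ and $2\ell+C\ln\ell$, so it is a profile. On $\Lambda$ it equals $a_N-\phi+O(1)$.

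Put $\delta=\ell^{-1/(1-\theta)}$. Beyond distance $\delta N/2$ from the $x_k$, the profile is regular and $\kappa/f\to e^\epsilon$. Let $\zeta$ be a smooth cutoff that vanishes within $\delta N$ of the $x_k$ and equals $1$ beyond $2\delta N$. Apply Proposition~\ref{prop}(b) with $w=j\zeta/3\ell$. At the $x_k$ we have $m^-=0$, and hence $Am^-\le0$. Therefore
\[
\sum_\Lambda\kappa m^-=\sum_{\TT_N}j\,Am^-\le3\ell\sum w\,Am^-+\sum_\Lambda j(1-\zeta)Am^- .
\]
The first term is at most $3/\ell$. Lemma~\ref{crude} gives $Am^-\le CN^{-2}e^\phi$, so the second is at most $C\ell\delta^{2-2\theta}=C/\ell$. Hence $N^{-2}\sum m^-\to0$, while $(i-j)^+\le m^-+1/\ell$. Letting $\epsilon\to0$, and $\theta\to1$ in Eq.~(\ref{cone}), we obtain
\begin{equation}
N^{-2}\sum_{x/N\in\mathcal K}(\phi_{\Omega'}-a_N+i)^+\to0 .
\label{lower}
\end{equation}

Now let $S'$ increase to a dense subset of $S$. Then $\lambda_{\Omega'}\uparrow\lambda_\Omega$ on $\Omega$, by the following standard argument. Lift all sets to the plane, and take the covering maps of the unit disc onto the lifts of $\Omega'$ that send $0$ to a given point $z$. Their derivatives at $0$ have modulus $2/\lambda_{\Omega'}(z)\ge2/\lambda_\Omega(z)$. By Montel's theorem a subsequence converges to a nonconstant map. By Hurwitz's theorem this map omits every lifted $S'$, and, being open, it omits the lift of $S$. The Schwarz--Pick lemma bounds its derivative at $0$ by $2/\lambda_\Omega(z)$, which proves the claim. Equations~(\ref{upper}) and (\ref{lower}) now give Eq.~(\ref{idle}).

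\textit{The loss profile.} For smooth $\psi$ with compact support in $\Omega$, Eqs.~(\ref{cons}), (\ref{taylor}) and (\ref{idle}) give
\begin{equation}
\sum_x\psi(x/N)u_x=\sum_x(i_x-a_N)\,A[\psi(\cdot/N)]_x\to\int\phi_\Omega\,D\Delta\psi=2D\int\psi\lambda_\Omega^2 .
\label{weak}
\end{equation}
Let $S_N^\epsilon$ be the $\epsilon N$-neighborhood of $S_N$, with $\epsilon$ small. For $x/N\in\mathcal K$ and $|y|\le\epsilon N$, translation invariance and monotonicity in the overloaded set give
\[
u_x(S_N)=u_{x+y}(S_N+y)\le u_{x+y}(S_N^\epsilon).
\]
Average over $y$, apply Eq.~(\ref{weak}) to $S_N^\epsilon$, and let $\epsilon\to0$. This yields $N^2u_x\le2D\lambda_\Omega^2(x/N)+o(1)$, uniformly on compact subsets of $\Omega$. A one-sided uniform bound, together with the convergence of the integrals in Eq.~(\ref{weak}), implies local $L^1$ convergence. Restoring the units multiplies all rates by $\sigma^2/2L$ and gives Eq.~(\ref{main}). The theorem is proved.

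\section{Discussion and Conclusion}

According to Eq.~(\ref{main}), the limiting rate at which a region loses data is $D\sigma^2/L$ times its hyperbolic area. If two networks have conformally equivalent sets $\Omega$, corresponding regions lose data at the same rate. The constant $H$, which records how neighboring queues take part in an overflow, shifts the idleness but drops out of the losses.

As an example, take a disc of radius $n_0$, proportional to $N$, whose exterior is overloaded. In the sense of Eq.~(\ref{main}), the loss rate at distance $n$ from the center is
\[
u\simeq\frac{D\sigma^2}{L}\,\frac{4n_0^2}{(n_0^2-n^2)^2}.
\]
If the one central node is overloaded as well, the profile becomes
\[
u\simeq\frac{D\sigma^2}{L}\,\frac1{n^2\ln^2(n_0/n)} .
\]
The ratio of the two exceeds $1$ throughout the disc and depends only on $n/n_0$. For this mesh, the question raised in Ref.~\cite{Ste08} thus has a positive answer: a local overload raises the losses across the whole network, however large it is.

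The total distant loss is nevertheless bounded. If $S$ consists of $k$ points, the Gauss--Bonnet theorem gives $\Omega$ the hyperbolic area $2\pi k$, so that
\begin{equation}
\lim_{\delta\to0}\,\lim_{N\to\infty}\sum_{{\rm dist}(x,S_N)\ge\delta N}u_x=k\,\frac{2\pi D\sigma^2}{L}.
\end{equation}
This value does not depend on the positions of the points. It is also the same whether a point represents one node or an overloaded cluster of any diameter $o(N)$.

The theorem concerns mean rates at macroscopic distances from the overloaded set, with the continuum description adopted before the network is made large. It does not determine the losses next to an overloaded node, or the covariance of the loss fluctuations. The proof uses the symmetry of the routing, and the noise covariance $\sigma^2A$, through the reversibility and product form of the reference networks. Directed routing and other service statistics remain open.

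To conclude, we have shown that continuum buffers coupled into a critically loaded two-dimensional mesh have an exactly computable limiting loss profile. It depends on the traffic only through the factor $D\sigma^2/L$, and on the overloaded set only through the conformal structure of its complement.

\end{document}
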